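# THE LANGEVIN ALGORITHM BEYOND ITS CRITICAL STEP SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract.** For targets with a density with respect to a Gaussian measure on a Hilbert space, the preconditioned Metropolis adjusted Langevin algorithm with step size of order $d^{-1/3}$ is known to converge to a Langevin SPDE. We determine how far this extends to step sizes $\ell d^{-\gamma}$ with $0<\gamma<1/3$. We assume a stationary start, polynomially decaying covariance eigenvalues, and a $C^2$ potential that is bounded below and has bounded Hessian. With a deterministic rescaling of time, the limit persists exactly when $\gamma>1/4$. At $\gamma=1/4$ its speed is log-normal. For $\gamma<1/4$ all limits under deterministic rescaling are degenerate, and the normalized mean holding time converges to Feller's branching diffusion. A rescaling that depends on the starting point restores the SPDE limit in the whole range.

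## 1. Introduction

Since the work of Roberts, Gelman and Gilks [RGG97], the tuning of Metropolis algorithms in high dimension has rested on one rule,

$$\text{speed}=\text{step size}\times\text{mean acceptance probability}.\tag{1.1}$$

Thiéry's report [Thi], whose main theorem is proved in full in [PST12], establishes (1.1) for the Metropolis adjusted Langevin algorithm (MALA) on a Hilbert space. The step size is $h=\ell d^{-1/3}$ and the limit is a Langevin SPDE. The explanation given there is that the chain behaves like an Euler scheme whose steps are discarded by independent tosses of a fixed coin.

This explanation does not mention the exponent $1/3$, and it still makes sense when the coin rarely succeeds. We find the exact range of exponents in which its conclusion is true. The targets are those of [Thi] with a $C^2$ potential (Assumptions 4.1), the chain starts at stationarity, and $h=\ell d^{-\gamma}$.

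| Exponent | Behaviour under a deterministic rescaling of time |
|---|---|
| $1/4<\gamma<1/3$ | The SPDE limit and the rule (1.1) hold unchanged. |
| $\gamma=1/4$ | The limit is the SPDE run at a random, log-normal speed. |
| $0<\gamma<1/4$ | At a given time, the chain has either not moved or forgotten its starting point, in the sense of weak limits. |

The obstruction is the size of a radial fluctuation which the SPDE does not see and which controls the acceptance probability. Once time is measured with the acceptance probability *at the starting point*, the SPDE limit holds for every $\gamma\in(0,1/3)$. We also identify how this local acceptance probability evolves over longer times. For $\gamma<1/4$ its normalized inverse converges to a branching diffusion, so the limiting speed explodes in finite time although the chain is stationary.

These results describe the reach of the diffusion limit. They do not change the tuning advice of [Thi]: the typical acceptance probability in our range is $\exp\{-(1+o(1))dh^3/16\}$.

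**1.1. Notations.** Limits are taken as $d\to\infty$, and the dependence on $d$ is often suppressed. Constants $c>0$ and the bounds implicit in $\lesssim$, $O(\cdot)$ and $o(\cdot)$ may depend on the target, on $\ell$ and $\gamma$, and on fixed time horizons and test functions. They do not depend on the state. We write $\nu[f]=\int f\,d\nu$, and $\Phi$ for the standard normal distribution function.

## 2. The jump chain, a brief review

Given a target density $\pi$ and a proposal density $q$, put $Q(x,y)=\log\frac{\pi(y)q(y,x)}{\pi(x)q(x,y)}$. The **local acceptance probability** and the **jump kernel** are

$$\alpha(x)=\int\big(1\wedge e^{Q(x,y)}\big)q(x,dy),\qquad J(x,dy)=\frac{1\wedge e^{Q(x,y)}}{\alpha(x)}\,q(x,dy).$$

The mean acceptance probability is $\bar\alpha=\pi[\alpha]$. The Metropolis–Hastings chain $\{x(k)\}$ has kernel $P=\alpha J+(1-\alpha)I$, and it can be generated in two stages (see [DR11]):

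1. run a Markov chain $y(0),y(1),\dots$ with kernel $J$;
2. remain at $y(k)$ for a geometric time of mean $1/\alpha(y(k))$, these times being independent given the $y(k)$.

Detailed balance says that the measure $\pi(dx)\alpha(x)J(x,dy)$ is symmetric.

## 3. Large proposals

**3.1. Efficiency criteria.** For a stationary chain, the expected squared jumping distance is $\mathrm{ESJD}=\mathbb E\|x(1)-x(0)\|^2$. The integrated autocorrelation time of an observable $\varphi$ is

$$\tau^{(\varphi)}=\int\frac{1+\lambda}{1-\lambda}\,\nu_\varphi(d\lambda)\in[0,\infty],$$

where $\nu_\varphi$ is the spectral measure of the standardized observable under $P$. A diffusion limit suggests that the two quantities are inversely proportional [RR01]. Corollary 4.6 shows that for $\gamma<1/4$ their product grows faster than every power of $d$.

**3.2. High dimensional asymptotics: earlier work.** The exponent $1/3$ was found for product targets in [RR98]. The Hilbert space limit is due to [Thi, PST12], which build on [MPS12]. These theorems, like the recent general scaling theory of [DSZ26], concern step sizes with a nonzero limiting acceptance probability. Three other lines of work are close to ours.

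- For $\gamma<1/3$, the mean acceptance probability decays faster than every power of $d$ [BRS09]. Regions of very low acceptance also underlie the mixing lower bounds of [CLA+21, LST21]. To our knowledge, no scaling limit of the stationary chain has been identified in this range.
- Out of stationarity, with step size of order $d^{-1/2}$, the normalized squared radius follows an ODE and modulates the speed of MALA [CRR05, KOS18]. There the squared radius differs from $d$ by order $d$. Here its equilibrium fluctuation, of order $\sqrt d$, is responsible.
- For the random walk algorithm, a radial variable affects efficiency and can evolve slowly when the radius of the target does not concentrate [SR09, Kam20]. A separate clock for energy fluctuations appears in [SG26]. In our setting the radius does concentrate, and the separation of time scales is created by the step size.

Our one-step estimate uses the exponential tilting method of Bahadur and Ranga Rao [BR60]. The passage to the SPDE uses continuity of the Itô map, as in [MPS12, PST12]. The picture of relaxation governed by widely spread holding times is familiar from trap models [Bou92].

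**3.3. Whole process scaling.** It is observed in [Thi, Section 3.3] that a chain can relax more slowly than its first coordinate, by a logarithmic factor in the examples considered there. For large proposals, even the Hilbert space limit misses a polynomial factor. When $1/4\le\gamma<1/3$, Theorem 4.5 shows that the radius evolves over $dh^3/32$ units of the SPDE's time.

## 4. S(P)DE limits for large Langevin proposals

**4.1. Preliminaries.** Let $\mathcal H$ be a separable Hilbert space with orthonormal basis $\{\phi_j\}$, and write $x_j=\langle x,\phi_j\rangle$. Let $C\phi_j=\lambda_j^2\phi_j$ and $\pi_0=\mathrm N(0,C)$. The space $\mathcal H^s$ has norm $\|x\|_s^2=\sum_jj^{2s}x_j^2$. Let $\Pi_d$ be the projection on $X^d=\mathrm{span}\{\phi_1,\dots,\phi_d\}$, and let $\pi_0^d$ be the image of $\pi_0$ under $\Pi_d$. The targets are

$$\pi\propto e^{-\Psi}\pi_0,\qquad \pi^d\propto e^{-\Psi}\pi_0^d.$$

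We give $X^d$ the Euclidean structure $x\cdot y=\sum_{j\le d}x_jy_j/\lambda_j^2$, with norm $|\cdot|$. For this structure $\pi_0^d$ is standard Gaussian, and the gradient of $\Psi$ on $X^d$ is $g=\Pi_dC\nabla\Psi$. The **radial fluctuation** is

$$R(x)=\frac{|x|^2-d}{\sqrt{2d}}.$$

**4.2. Assumptions on $\pi_0$ and $\Psi$.**

**Assumptions 4.1.** *There are $\kappa>1/2$ and $s\in[0,\kappa-1/2)$ such that:*

1. *$\lambda_j\asymp j^{-\kappa}$;*
2. *$\Psi:\mathcal H^s\to\mathbb R$ is bounded below and of class $C^2$, and $\sup_x\|\partial^2\Psi(x)\|_{L(\mathcal H^s,\mathcal H^{-s})}<\infty$.*

These are the assumptions of [Thi], with continuity of $\partial^2\Psi$ made explicit. This continuity is needed only for Theorem 4.5. With $L(x)=1+\|x\|_s$, they give for $x,y\in X^d$

$$\|x\|_s\lesssim|x|,\quad |g(x)|\lesssim L(x),\quad |g(x)-g(y)|\lesssim\|x-y\|_s,\quad |y\cdot g(x)|\lesssim\|y\|_sL(x).\tag{4.1}$$

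The drift $\mu(x)=-x-C\nabla\Psi(x)$ is Lipschitz on $\mathcal H^s$. Hence the equation

$$dz=\mu(z)\,dt+\sqrt2\,dW,\tag{4.2}$$

where $W$ is a Brownian motion with covariance $C$, has a unique solution, and this solution is a continuous function of $(z(0),W)$. Below, $z$ is the solution with $z(0)\sim\pi$, and $N$ is a standard normal variable independent of $z$.

**Lemma 4.2.** *We have $d\pi^d/d\pi_0^d\lesssim1$ and $\pi_0^d[e^{c\|x\|_s^2}]\lesssim1$. Under $\pi^d$, the law of $(x,R(x))$ converges to $\pi\otimes\mathrm N(0,1)$ on $\mathcal H^s\times\mathbb R$.*

*Proof.* Take $x\sim\pi_0$. Then $\Pi_dx\to x$ in $\mathcal H^s$ almost surely, and $e^{-\Psi(\Pi_dx)}\to e^{-\Psi(x)}$ boundedly. This gives the first bound, and Fernique's theorem gives the second. The variable $R(\Pi_dx)$ is asymptotically standard normal. Removing finitely many coordinates changes it by $o(1)$, so it is asymptotically independent of $x$. Reweighting by the convergent densities proves the last claim. ∎

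**4.3. Algorithm description and main theorems.** Fix $\ell>0$ and $0<\gamma<1/3$. The proposal is

$$y=x-h\big(x+g(x)\big)+\sqrt{2h}\,\xi,\qquad \xi\sim\pi_0^d,\qquad h=\ell d^{-\gamma}.\tag{4.3}$$

Let $\{x(k)\}$ be the Metropolis–Hastings chain for $\pi^d$ with this proposal. **In all the statements below, Assumptions 4.1 hold and $x(0)\sim\pi^d$.** The *interpolant with mesh $\Delta$* is the piecewise linear path equal to $x(k)$ at time $k\Delta$. Its convergence is meant weakly in $\mathcal C([0,T];\mathcal H^s)$, for every $T$.

**Theorem 4.3 (local clock).** *For every $\gamma\in(0,1/3)$, the interpolant $z^d$ with mesh $h\,\alpha(x(0))$ satisfies*

$$\big(z^d,R(x(0))\big)\Longrightarrow(z,N).$$

Whether the mesh can be made deterministic depends on

$$\beta=h^2\sqrt{d/8}.$$

For $\gamma\ge1/4$, let $b=\lim\beta$ and $\rho(r)=e^{br-b^2/2}$. Thus $b=0$ for $\gamma>1/4$, and $b=\ell^2/\sqrt8$ for $\gamma=1/4$. For $\gamma<1/4$, $\beta$ grows like a power of $d$.

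**Theorem 4.4 (deterministic clocks).**

1. *If $1/4<\gamma<1/3$, the interpolant with mesh $h\bar\alpha$ converges to $z$.*
2. *If $\gamma=1/4$, it converges to $t\mapsto z(\rho(N)\,t)$.*
3. *Let $\gamma<1/4$, and let $\alpha_{\rm med}$ be a median of $\alpha$ under $\pi^d$. If positive integers $n=n_d$ satisfy $\beta^{-1}\log(n\,\alpha_{\rm med})\to r\in[-\infty,\infty]$, then the law of $(x(0),x(n))$ on $\mathcal H^s\times\mathcal H^s$ converges weakly to*
$$\Phi(-r)\,\pi(dx)\,\delta_x(dy)+\Phi(r)\,\pi(dx)\,\pi(dy).$$

*If $\gamma\le1/4$, no deterministic mesh $\Delta_d\to0$ makes the interpolant converge to $z$, or to $z$ run at any positive constant speed.*

By (3), all nonconstant bounded continuous observables have the same limiting autocorrelation $\Phi(-r)$. It is a Gaussian tail in the logarithm of the lag, whatever the potential $\Psi$.

The next theorem describes the motion of the clock itself. Convergence is in the Skorokhod space $D([0,\infty);\mathbb R)$, and $B$ is a scalar Brownian motion.

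**Theorem 4.5 (evolution of the speed).**

1. *If $1/4\le\gamma<1/3$ and $\Delta=32\bar\alpha/(dh^2)$, then $R(x(\lfloor t/\Delta\rfloor))$ converges to the solution of*
$$dX=\rho(X)(b-X)\,dt+\sqrt{2\rho(X)}\,dB,\qquad X(0)\sim\mathrm N(0,1).$$
2. *If $\gamma<1/4$ and $\Delta=4h^2\alpha(x(0))$, then the normalized mean holding time $\alpha(x(0))/\alpha(x(\lfloor t/\Delta\rfloor))$ converges to*
$$dH=\sqrt{2H}\,dB,\qquad H(0)=1.$$

The process $H$ is Feller's branching diffusion [Fel51]. It is absorbed at zero by time $t$ with probability $e^{-1/t}$. The convergence includes the period after absorption.

**Corollary 4.6.** *Let $\varphi:\mathcal H^s\to\mathbb R$ be bounded, continuous and nonconstant, and put $\tau_\infty^{(\varphi)}=2\int_0^\infty\mathrm{Corr}(\varphi(z(0)),\varphi(z(t)))\,dt$. Then*

$$\liminf_{d\to\infty}\ h\bar\alpha\,\tau^{(\varphi)}\ge e^{\ell^4/8}\,\tau_\infty^{(\varphi)}\qquad\text{if }\gamma=1/4,$$

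$$\tau^{(\varphi)}\cdot\mathrm{ESJD}\ge\exp\big\{(1-o(1))\,dh^4/8\big\}\qquad\text{if }\gamma<1/4.$$

**Remark 4.7.** Absorption of $H$ is compatible with stationarity. Under $\pi^d$, the variable $\log\alpha$ is spread over a range of order $\beta\to\infty$. The process $H$ only follows it within bounded distance of its initial value.

## 5. Proofs

**5.1. Saddle point approximation.** Put

$$\sigma^2=\frac{dh^3}2\to\infty,\qquad \theta(x)=\frac{|x|^2-d}{hd}=\frac{hR(x)}{2\beta},\qquad G=\big\{|\theta|\le h^{1/4},\ L\le h^{-1/4}\big\}.$$

Let $G'$ be defined like $G$, with both bounds halved. Since $dh^{5/2}\gg h^{-1/2}$, Lemma 4.2 and chi-square concentration give

$$\pi^d(X^d\setminus G')\lesssim e^{-c/\sqrt h}.\tag{5.1}$$

Expanding the proposal densities gives $Q=Q_0+\mathbf e$, where

$$Q_0=\frac h4\big(|x|^2-|y|^2\big),\qquad\text{so that}\qquad\beta\big(R(y)-R(x)\big)=-hQ_0,\tag{5.2}$$

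and, with $\Gamma(x)=2x\cdot g(x)+|g(x)|^2$,

$$\mathbf e=\Big[\Psi(x)-\Psi(y)+\tfrac12(y-x)\cdot\big(g(x)+g(y)\big)\Big]+\frac h4\big[\Gamma(x)-\Gamma(y)\big].\tag{5.3}$$

By the Hessian bound and (4.1), the first bracket is $O(\|y-x\|_s^2)$ and the second is $O(L(x)\|y-x\|_s+\|y-x\|_s^2)$. In particular,

$$|\mathbf e|\lesssim\|y-x\|_s^2+h^2L(x)^2.\tag{5.4}$$

The main estimate describes the proposal conditioned on the rare event of acceptance. We write $J_x=J(x,\cdot)$.

**Proposition 5.1.** *There is a deterministic $a=\exp\{-(1+o(1))dh^3/16\}$ such that the following hold uniformly for $x,x'\in G$.*

*(a) The local acceptance probability satisfies*
$$\log\frac{\alpha(x)}a=(1+o(1))\beta R(x)+o(1),\qquad \log\frac{\alpha(x')}{\alpha(x)}=(1+o(1))\beta\big(R(x')-R(x)\big)+o(1).$$

*(b) The 1-Wasserstein distance between $J_x$ and $q(x,\cdot)$, for the norm $\|\cdot\|_s$, is $O(h^{3/2})$.*

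*(c) There are uniformly bounded functions $\delta=\delta_d\ge0$ on $G$, with $\pi^d[\mathbf 1_G\delta]\to0$, such that*
$$J_x[Q_0]=-4h\Big\{1-\frac{R(x)}\beta+o\Big(1+\frac{|R(x)|}\beta\Big)+O(\delta(x))\Big\},\qquad J_x[Q_0^2]=8+o(1).$$

*(d) $J_x[e^{|Q_0|/8}]+J_x[e^{c\|y-x\|_s^2/h}]\lesssim1$.*

*Proof.* We first keep the proposal (4.3) but replace $Q$ by $Q_0$. Call the resulting acceptance probability and jump law $\alpha_0(x)$ and $J^0_x$.

(1) **Tilting.** Let $S=|x|^2$ and $m=(1-h)x-hg(x)$. By (4.1),

$$|m|^2=(1-h)^2S+O(hL^2).\tag{5.5}$$

For $t\in[0,1]$ put $p=1+th^2$. Tilting the proposal by $e^{tQ_0}$ gives the law $\mathrm N(m/p,(2h/p)I)$. The logarithm of the normalizing constant is

$$\Lambda_x(t)=\frac{th}4\Big(S-\frac{|m|^2}p\Big)-\frac d2\log p.$$

On $G$ its derivatives are

$$\Lambda_x'(t)=\frac h4\Big(S-\frac{|m|^2}{p^2}-\frac{2hd}p\Big),\qquad \Lambda_x''(t)=\frac{h^3}2\Big(\frac{|m|^2}{p^3}+\frac{hd}{p^2}\Big)=\sigma^2(1+O(h)).$$

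At $t=1/2$ we have $p^2-(1-h)^2=2h+h^4/4$ and $2hp=2h+h^3$. Substituting $S=d(1+h\theta)$ gives $\Lambda_x'(1/2)=\sigma^2(\theta-h/2+O(h^{5/4}))$. Hence $\Lambda_x$ is minimized at

$$t_x=\tfrac12-\epsilon,\qquad \epsilon=\theta-\tfrac h2+O(h^{5/4}).\tag{5.6}$$

Let $\Lambda^0_S$ be $\Lambda_x$ with $|m|^2$ replaced by $(1-h)^2S$, and let $F(S)=\min_{[0,1]}\Lambda^0_S$. By (5.5), $\Lambda_x(t_x)=F(S)+O(h^{3/2})$. Formula (5.6) also holds for the minimizer $t$ of $\Lambda^0_S$. Therefore, whenever $|S-d|\le dh^{5/4}$,

$$F'(S)=\frac{th}4\Big(1-\frac{(1-h)^2}{1+th^2}\Big)=\frac{h^2}4(1+o(1)).\tag{5.7}$$

At $S=d$ we have $\epsilon=O(h)$, so

$$F(d)=\Lambda_d^0(\tfrac12)+O(dh^5)=-\frac{dh^3}{16}+O(dh^4).\tag{5.8}$$

(2) **The radial increment.** From now on, tilt at $t=t_x$. Under the tilted law,

$$y=m/p+\sqrt{2h/p}\,\zeta\tag{5.9}$$

with $\zeta$ standard Gaussian. The variable $Q_0$ then has mean zero and variance $\sigma_x^2=\Lambda_x''(t_x)\sim\sigma^2$.

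Choose an orthonormal basis in which all coordinates of $m$ are equal. In this basis $Q_0$ is an affine function of $\sum_i(\zeta_i+c_d\zeta_i^2)$, with $c_d=O(\sqrt h)$. By the Berry–Esseen theorem, its distribution function is within $O(d^{-1/2})$ of that of $\mathrm N(0,\sigma_x^2)$.

Now $(1\wedge e^u)e^{-t_xu}=e^{\epsilon u-|u|/2}$. For each of the functions $f(u)=1,\ u,\ u^2,\ e^{|u|/4}$, the product $f(u)e^{\epsilon u-|u|/2}$ has uniformly bounded variation. Integrating by parts and using $\sigma/\sqrt d\asymp h^{3/2}$, we obtain

$$\alpha_0(x)\,J_x^0[f(Q_0)]=\frac{e^{\Lambda_x(t_x)}}{\sqrt{2\pi}\,\sigma_x}\Big\{\int f(u)\,e^{\epsilon u-|u|/2-u^2/(2\sigma_x^2)}\,du+O(h^{3/2})\Big\}.$$

The four integrals are $4+o(1)$, $\epsilon(32+o(1))$, $32+o(1)$ and $O(1)$. For the second, symmetry allows us to replace $e^{\epsilon u}$ by $\sinh(\epsilon u)$.

Set $a=4e^{F(d)}/(\sqrt{2\pi}\,\sigma)$. Since $\beta R=h^2(S-d)/4$, equations (5.7) and (5.8) prove (a) for $\alpha_0$, together with the asymptotics of $a$. Using (5.6), we also get

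$$J_x^0[Q_0]=8\theta-4h+o(|\theta|+h),\qquad J_x^0[Q_0^2]=8+o(1),\qquad J_x^0[e^{|Q_0|/4}]\lesssim1.\tag{5.10}$$

Finally, the case $f=1$ shows that the density of $J_x^0$ with respect to the tilted law is $O(\sigma)$.

(3) **The angular increment.** Let $y\sim J_x^0$ and define $\zeta$ by (5.9). The law of $\zeta$ is invariant under orthogonal maps fixing $\hat m=m/|m|$. Thus

$$\zeta=\zeta_\parallel\hat m+|\zeta_\perp|\,\omega,$$

where $\omega$ is uniform on the unit sphere of $\hat m^\perp$ and independent of $(\zeta_\parallel,|\zeta_\perp|)$. Construct a standard Gaussian vector $\xi=\xi_\parallel\hat m+|\xi_\perp|\,\omega$ with the same $\omega$. We have

$$\|\hat m\|_s\lesssim L/\sqrt d,\qquad \mathbb E\,e^{cd\|\omega\|_s^2}\lesssim1.\tag{5.11}$$

For the second bound, note that $|\xi_\perp|\ge\sqrt d/2$ with probability at least $1/2$, independently of $\omega$. Moreover $\mathbb Ee^{c\|\xi_\perp\|_s^2}\le\mathbb Ee^{c\|\xi\|_s^2}\lesssim1$ by Jensen's inequality.

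The density bound from step (2) gives $\mathbb E|\zeta_\parallel|+\mathbb E\big||\zeta_\perp|-\sqrt d\big|\lesssim\sigma$. With (5.11), this yields $\mathbb E\|\zeta-\xi\|_s\lesssim\sigma L/\sqrt d\lesssim h^{3/2}L$. As $p=1+O(h^2)$,

$$\mathbb E\big\|y-(m+\sqrt{2h}\,\xi)\big\|_s\lesssim h^2L\le h^{7/4}.\tag{5.12}$$

On the event $\{|\zeta_\parallel|\le\sqrt d/L,\ |\zeta_\perp|\le2\sqrt d\}$ we have $\|\zeta\|_s\lesssim1+\sqrt d\,\|\omega\|_s$. The complement has standard Gaussian probability $O(e^{-cd\sqrt h})$. On the complement we use the density bound and the Cauchy–Schwarz inequality. Altogether,

$$J_x^0\big[e^{c\|\zeta\|_s^2}\big]\lesssim1,\qquad \|y-x\|_s\lesssim\sqrt h\,(1+\|\zeta\|_s),\tag{5.13}$$

where the second bound follows from (5.9) and $hL\le\sqrt h$.

(4) **Restoring the potential.** Let $w=(1\wedge e^Q)/(1\wedge e^{Q_0})$. Then $\alpha=\alpha_0J_x^0[w]$ and $dJ_x/dJ_x^0=w/J_x^0[w]$. By (5.4) and (5.13),

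$$|\log w|\le|\mathbf e|\lesssim h(1+\|\zeta\|_s^2).$$

Hence $\delta(x)=h^{-1}\|w-1\|_{L^2(J_x^0)}$ is uniformly bounded on $G$, and for every $f$,

$$\int|f|\,d|J_x-J_x^0|\lesssim h\,\delta(x)\,\|f\|_{L^2(J_x^0)}.\tag{5.14}$$

Since $\alpha=\alpha_0(1+O(h))$, part (a) follows. Taking $f=\|y-x\|_s$ bounds the Wasserstein distance between $J_x$ and $J_x^0$ by $O(h^{3/2})$, so (5.12) gives (b). Equations (5.10), (5.13) and (5.14) give the estimates in (c) and (d).

It remains to show that $\pi^d[\mathbf 1_G\delta]\to0$. By continuity of $\partial^2\Psi$, the first bracket in (5.3) is $o(\|y-x\|_s^2)$ as $\|y-x\|_s\to0$, uniformly for $x$ in a compact subset of $\mathcal H^s$. The remaining term of (5.3) is $O(h^{5/4}(1+\|\zeta\|_s^2))$. By (5.13), $\delta\to0$ uniformly on the intersection of $G$ with any compact set. The measures $\pi^d$ are tight, and the claim follows. ∎

**5.2. The mean acceptance probability.**

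**Lemma 5.2.** *If $\gamma\ge1/4$, then $\bar\alpha/a\to e^{b^2/2}$. If $\gamma<1/4$ and $\chi\ge0$ is bounded and continuous with $\pi[\chi]>0$, then for both signs*

$$\pi^d\big[\mathbf 1_G\,\chi\,(\alpha/a)^{\pm1}\big]\ge e^{(1-o(1))\beta^2/2}.$$

*Proof.* Let $\gamma\ge1/4$. Each fixed exponential moment of $R$ under $\pi^d$ is bounded for large $d$. Proposition 5.1(a) and Lemma 4.2 therefore give $\pi^d[\mathbf 1_G\alpha]/a\to e^{b^2/2}$.

For an arbitrary $x$, use $1\wedge e^Q\le e^{Q/2}$ and tilt at $t=1/2$. Under this tilt $\|y-x\|_s\lesssim hL+\sqrt h\|\zeta\|_s$, with $\zeta$ standard Gaussian. By (5.4) and (5.5),

$$\alpha(x)\lesssim\exp\big\{\Lambda_S^0(\tfrac12)+O(h^2L^2)\big\}.$$

The function $S\mapsto\Lambda^0_S(\frac12)$ is affine with slope $\frac{h^2}4(1+o(1))$, and $dh^5\to0$. So (5.8) gives

$$\alpha(x)\lesssim\sigma a\exp\{2\beta|R|+O(h^2L^2)\}.$$

The exponential is bounded in $L^2(\pi^d)$. The Cauchy–Schwarz inequality and (5.1) show that $G^c$ contributes $o(a)$ to $\bar\alpha$.

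Let $\gamma<1/4$. Tilting $\pi_0^d$ by $e^{\pm\beta R}$ gives $\mathrm N(0,(1\mp h^2/2)^{-1}I)$, with normalizing constant

$$(1\mp h^2/2)^{-d/2}e^{\mp dh^2/4}=e^{(1+o(1))\beta^2/2}.$$

Under the tilted law, $x\Rightarrow\pi_0$ in $\mathcal H^s$ and $R/\beta\to\pm1$ in probability. Thus $G\cap\{|R|\le2\beta\}$ has probability tending to one, and the integral of $\chi e^{-\Psi}$ over this set has a positive limit. On the same set, $\log(\alpha/a)=\beta R+o(\beta^2)$. This proves the bound. ∎

**5.3. The local clock: proof of Theorem 4.3.**

(1) **Coupling.** Start the jump chain at $y(0)=x(0)$. At each step, couple the jump with a proposal by an optimal coupling for Proposition 5.1(b), chosen measurably in the state. Outside $G$, use the independent coupling.

The Gaussian noises of these proposals are i.i.d. and independent of $x(0)$. They can therefore be realized as normalized increments of $\Pi_dW$, for a Brownian motion $W$ independent of $x(0)$. This gives

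$$y(k+1)=y(k)+h\,\Pi_d\mu(y(k))+\sqrt2\,\Pi_d\big(W((k+1)h)-W(kh)\big)+e_k,$$

where $\mathbb E[\|e_k\|_s\mathbf 1_G(y(k))]\lesssim h^{3/2}$.

Let $\tilde z^d$ solve (4.2) with this $W$ and with initial value $x(0)$. Lemma 4.2 and continuity of the Itô map give $(\tilde z^d,R(x(0)))\Rightarrow(z,N)$.

Put $n=\lceil(T+1)/h\rceil$ and $k_*=n\wedge\min\{k:y(k)\notin G\}$. Gronwall's lemma gives

$$\max_{k\le k_*}\|y(k)-\tilde z^d(kh)\|_s\lesssim\sum_{k<k_*}\|e_k\|_s+\sup_t\|(I-\Pi_d)\tilde z^d(t)\|_s+\sup_{|t-t'|\le h}\|\tilde z^d(t)-\tilde z^d(t')\|_s,\tag{5.15}$$

with times in $[0,T+2]$. The sum has mean $O(\sqrt h)$. The other two terms tend to zero in probability by tightness of $\tilde z^d$.

(2) **The acceptance probability stays constant.** By (5.2) and Proposition 5.1(c), the increments of $\beta R(y(k))$ before $k_*$ have conditional mean $O(h^{5/4})$ and conditional variance $O(h^2)$. Doob's inequality gives

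$$\max_{k\le k_*}\beta\,|R(y(k))-R(y(0))|=O_{\mathbb P}(h^{1/4}).\tag{5.16}$$

Since $\theta=4\beta R/(dh^3)$, the variable $\theta$ moves by $o_{\mathbb P}(h^{1/4})$. Also $y(0)\in G'$ with probability tending to one, and $L(y(k_*))=O_{\mathbb P}(1)$ by (5.15). Hence, with probability tending to one, $y(k_*)\in G$, which forces $k_*=n$. Proposition 5.1(a) now shows that

$$\max_{k\le n}\big|\alpha(y(k))/\alpha(y(0))-1\big|\to0\quad\text{in probability}.$$

(3) **Holding times.** Let $\Delta=h\alpha(x(0))$, and let $T_k$ be the iteration at which the $k$th acceptance occurs. Given the jump chain, the variables $\Delta(T_{k+1}-T_k)$ are independent. By step (2), uniformly in $k<n$, their means are $h(1+o_{\mathbb P}(1))$ and their variances are at most $h^2(1+o_{\mathbb P}(1))$. Kolmogorov's inequality gives $\max_{k\le n}|\Delta T_k-kh|\to0$ in probability.

For $\Delta T_k\le t<\Delta T_{k+1}$, the point $z^d(t)$ lies on the segment from $y(k)$ to $y(k+1)$. Therefore

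$$\sup_{t\le T}\|z^d(t)-\tilde z^d(t)\|_s\to0\quad\text{in probability},\tag{5.17}$$

which proves the theorem. ∎

**5.4. Deterministic clocks: proof of Theorem 4.4.**

(1) **The case $\gamma\ge1/4$.** The interpolant with mesh $h\bar\alpha$ is $t\mapsto z^d(t\,\alpha(x(0))/\bar\alpha)$. By Proposition 5.1(a) and Lemma 5.2,

$$\alpha(x(0))/\bar\alpha=\rho(R(x(0)))+o_{\mathbb P}(1).$$

Parts (1) and (2) follow from Theorem 4.3.

(2) **Ergodicity of the limit.** Let $\mathcal P_t$ be the semigroup of (4.2). We need the fact that, for bounded $\varphi$,

$$\mathcal P_T\varphi\to\pi[\varphi]\quad\text{in }L^2(\pi)\text{ as }T\to\infty.\tag{5.18}$$

By part (1), $z$ is a limit of stationary reversible chains, so $\mathcal P_t$ is self-adjoint on $L^2(\pi)$. Hence $\mathcal P_T\varphi$ converges to a bounded invariant function $\varphi_\infty$, and $\varphi_\infty(z(1))=\varphi_\infty(z(0))$ almost surely.

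The Cameron–Martin norm of $C\nabla\Psi(x)$ is $O(L(x))$, and $\pi$ is equivalent to $\pi_0$. By Girsanov's theorem, the law of $(z(0),z(1))$ is equivalent to the corresponding law for $\Psi=0$. Ergodicity of the Ornstein–Uhlenbeck process then forces $\varphi_\infty$ to be constant.

(3) **Frozen starting points.** Let $\gamma<1/4$. Since $\beta^{-1}\log(\alpha/a)\Rightarrow\mathrm N(0,1)$ under $\pi^d$, we have $\log(\alpha_{\rm med}/a)=o(\beta)$. Define

$$A^-=\{n\alpha\le1/d\},\qquad A^+=G\cap\{n\alpha\ge d\}.$$

As $\log d=o(\beta)$, these sets agree with $\{R<-r\}$ and $\{R>-r\}$ respectively, up to sets of vanishing probability.

Let $\varphi,\psi$ be Lipschitz functions bounded by one, with $\pi[\varphi]=0$. It suffices to prove that

$$\mathbb E[\varphi(x(0))\psi(x(n))]\to\Phi(-r)\,\pi[\varphi\psi].$$

From $A^-$, the chain moves by time $n$ with probability at most $1/d$. By Lemma 4.2, the contribution of $A^-$ converges to the right-hand side. We show that the remaining contribution vanishes.

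(4) **Mobile starting points.** Cut the real line by a grid of spacing $h^{1/8}$. By averaging over translates, choose the grid so that $\beta R(x(0))$ lies within $h^{1/6}$ of a grid point with probability at most $2h^{1/24}$.

Partition $G$ according to the grid interval containing $\beta R$, and let $B_j$ be the cells that meet $A^+$. On $B_j$ we have $\alpha=\alpha_j(1+o(1))$ uniformly, where $\alpha_j$ is a value of $\alpha$ on $B_j\cap A^+$. So the union of these cells contains $A^+$ and avoids $A^-$.

Fix $T$ and put $n_j=\lfloor T/(h\alpha_j)\rfloor$, which is at most $n$ for large $d$. By reversibility,

$$\big|\mathbb E[(\varphi\mathbf 1_{B_j})(x(0))\,\psi(x(n))]\big|=\big|\pi^d\big[P^{n_j}(\varphi\mathbf 1_{B_j})\;P^{n-n_j}\psi\big]\big|\le\|P^{n_j}(\varphi\mathbf 1_{B_j})\|_{L^1(\pi^d)}.$$

By stationarity, entering $B_j$ and leaving $B_j$ between times $0$ and $n_j$ have the same probability. The last norm is therefore at most

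$$\pi^d\big[\mathbf 1_{B_j}|P^{n_j}\varphi|\big]+2\,\mathbb P\big(x(0)\in B_j,\ x(n_j)\notin B_j\big).$$

Now sum over $j$. On $\{x(0)\in B_j\}$ we have $n_jh\alpha(x(0))=T+o(1)$, uniformly in $j$. By Section 5.3, with probability tending to one the chain stays in $G$ during this time and $\beta R$ moves by less than $h^{1/6}$. So the sum of the second terms tends to zero.

By (5.17) and the independence of $W$ from $x(0)$, the sum of the first terms is at most $\pi^d[|\mathcal P_T\varphi|]+o(1)$. This converges to $\pi[|\mathcal P_T\varphi|]$, because $\mathcal P_T\varphi$ is bounded and continuous. Letting $T\to\infty$ and using (5.18) proves part (3).

(5) **No other mesh works.** Suppose that the interpolant with a deterministic mesh $\Delta_d\to0$ converges.

If $\gamma<1/4$, pass to a subsequence on which $\beta^{-1}\log(\alpha_{\rm med}/\Delta_d)$ converges in $[-\infty,\infty]$. By part (3), the limiting joint law at times $0$ and $t$ is the same for all $t>0$. Since the limit has continuous paths, it is constant in time.

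If $\gamma=1/4$, pass to a subsequence on which $h\bar\alpha/\Delta_d\to v\in[0,\infty]$. When $v=\infty$, part (2) shows that the path moves by order one in vanishing time, contradicting tightness. When $v<\infty$, the limit is $z(v\rho(N)t)$. The quadratic variation of its first coordinate is $2\lambda_1^2v\rho(N)t$, which is either zero or not deterministic.

In no case is the limit $z$ run at a positive constant speed. ∎

**5.5. The slow variable: proof of Theorem 4.5.** After the speed explodes, the chain can make so many jumps that it leaves $G$. We first show that this is harmless.

Call a jump $x\to y$ *regular* if $x,y\in G$ and $|Q_0(x,y)|\le h^{-1/2}$. This condition is symmetric in $x$ and $y$. Call a state *slow* if $\alpha(x)\le d\,\alpha(x(0))$.

**Lemma 5.3.** *Let $\mathcal N$ be the number of irregular jumps with at least one slow endpoint during the first $\lceil d/\alpha(x(0))\rceil$ iterations. Then $\mathbb E[\mathcal N\,\mathbf 1_G(x(0))]\to0$.*

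*Proof.* Let $\iota(x)$ be the $J_x$-probability of an irregular jump. A jump from $G'$ with $|Q_0|\le h^{-1/2}$ and $\|y-x\|_s\le1$ is regular for large $d$, because it changes $\theta$ by at most $4\sqrt h/(dh^3)$. Proposition 5.1(d) and (5.1) thus give $\pi^d[\iota]\lesssim e^{-c/\sqrt h}$.

On $G$ we have $\alpha>e^{-d}$. Split according to the events $e^{-j-1}<\alpha(x(0))\le e^{-j}$, for $0\le j\le d$. By stationarity and detailed balance, the $j$th event contributes at most

$$\lceil de^{j+1}\rceil\cdot2\,\pi^d\big[\alpha\,\iota\,\mathbf 1_{\{\alpha\le de^{-j}\}}\big]\lesssim d^2e^{-c/\sqrt h}.$$

The sum over $j$ tends to zero. ∎

We use the following standard criterion [EK86, Theorems 3.9.1, 3.9.4 and 4.8.10]. Let $E$ be a compact metric space, $\mathcal D$ a dense subalgebra of $C(E)$, and $\mathcal L:\mathcal D\to C(E)$ a linear map. Let $X^d$ be càdlàg $E$-valued processes whose initial laws converge, and suppose that the martingale problem for $\mathcal L$ with the limiting initial law has a unique solution. Suppose also that, for every $f\in\mathcal D$, the process

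$$f(X^d(t))-\int_0^t\mathcal Lf(X^d(u))\,du$$

differs from a martingale by a process whose supremum on each bounded interval tends to zero in $L^1$. Then $X^d$ converges to that solution.

(1) **Set-up.** Take $E=[-\infty,\infty]$, and let $\mathcal D$ consist of the smooth functions with compactly supported derivative. For $x\in G$, use the following definitions.

| | $\gamma\ge1/4$ | $\gamma<1/4$ |
|---|---|---|
| $X(x)$ | $R(x)$ | $\beta\,(R(x)-R(x(0)))$ |
| $\eta$ | $4h^2/\beta^2$ | $4h^2$ |
| $\Delta$ | $\eta\,\bar\alpha$ | $\eta\,\alpha(x(0))$ |
| $\mathcal Lf(u)$ | $\rho(u)\big(f''+(b-u)f'\big)$ | $e^u(f''+f')$ |

These meshes are the ones in the theorem, and $\eta=o(h)$ in both cases. Put $X=+\infty$ outside $G$, and $X^d(t)=X(x(\lfloor t/\Delta\rfloor))$. We condition on the event

$$\Omega=\{x(0)\in G,\ |R(x(0))|\le\log\log d\},$$

whose probability tends to one.

Fix $T$, and fix $f\in\mathcal D$ with $f'$ supported in $[-K,K]$. On $\Omega$ and for large $d$, Proposition 5.1(a) and Lemma 5.2 show that $T/\Delta\le d/\alpha(x(0))$ and that every state with $X\le K+1$ is slow. By (5.2), a jump within $G$ changes $X$ by $-\frac12\sqrt\eta\,Q_0$. In particular, a regular jump changes $X$ by at most one.

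(2) **The generator.** Suppose that $|X(x)|\le K+1$, and put $Y=-\frac12\sqrt\eta\,Q_0$. Proposition 5.1 gives, uniformly,

$$\frac{J_x[Y]}\eta=\begin{cases}b-X(x)+o(1)+O(\delta(x)),&\gamma\ge1/4,\\ 1+o(1)+O(\delta(x)),&\gamma<1/4,\end{cases}$$

together with $J_x[Y^2]=\eta(2+o(1))$ and $J_x[|Y|^3]\lesssim\eta^{3/2}$. Moreover, $\eta\,\alpha(x)/\Delta$ equals $\rho(X(x))+o(1)$ in the first case and $e^{X(x)}+o(1)$ in the second.

If instead $|X(x)|>K+1$, then $\mathcal Lf(X(x))=0$. From such a state, $f\circ X$ can change only through an irregular jump with a slow endpoint.

Let $\varepsilon(x)$ be the probability that the next iteration from $x$ is an irregular jump with a slow endpoint. Taylor's formula now gives, for all $x$,

$$\big|(P-I)(f\circ X)(x)-\Delta\,\mathcal Lf(X(x))\big|\lesssim\Delta\big(o(1)+\delta(x)\big)\mathbf 1_{\{|X(x)|\le K+1\}}+\varepsilon(x).\tag{5.19}$$

The term $\varepsilon$ also accounts for jumps from $\{|X|\le K+1\}$ to $G^c$.

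(3) **Summing the errors.** Sum (5.19) along the first $\lceil T/\Delta\rceil$ iterations and take expectations. The $o(1)$ terms contribute $o(1)$, and so do the terms $\varepsilon$, by Lemma 5.3. When $\gamma\ge1/4$, stationarity bounds the contribution of $\delta$ by $O(\pi^d[\mathbf 1_G\delta])=o(1)$.

When $\gamma<1/4$ the mesh is random, so we split $\Omega$ according to $j=\lfloor\beta R(x(0))\rfloor$. On each piece, $\Delta\in[\Delta_j,3\Delta_j]$ for some deterministic $\Delta_j$. Replace the horizon by $\lceil T/\Delta_j\rceil$, drop the restriction on $x(0)$, and use stationarity. The contribution of $\delta$ is then at most a constant times

$$\sum_j\pi^d\big[\mathbf 1_G\,\delta\,\mathbf 1_{\{|\beta R-j|\le K+2\}}\big]\le(2K+5)\,\pi^d[\mathbf 1_G\delta]\to0.$$

The function $X$ and the mesh $\Delta$ are determined at time zero. Hence

$$f(X(x(k)))-\sum_{i<k}(P-I)(f\circ X)(x(i)),$$

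evaluated at $k=\lfloor t/\Delta\rfloor$, is a martingale, and it provides the approximation required by the criterion.

(4) **Identifying the limit.** For $\gamma\ge1/4$, the coefficients of $\mathcal L$ are smooth and nondegenerate, so the martingale problem determines the law up to explosion. The diffusion is a time change of a recurrent Ornstein–Uhlenbeck process by a positive continuous rate, so it does not explode. The criterion applies. Since the limit is finite, the chain stays in $G$ on bounded intervals with probability tending to one. This proves part (1).

For $\gamma<1/4$, pass to the variable $H=e^{-X}\in[0,\infty]$, in which $\mathcal L=H\partial_H^2$. Our test functions are constant near $0$ and $\infty$, so we must check that they determine the boundary behaviour.

Let $f(H)=e^{-\lambda H}$ with $\lambda>0$, and let $\chi\in C_c^\infty(\mathbb R)$ equal one near zero. Define $f_k\in\mathcal D$ by $f_k(\infty)=0$ and $f_k'(H)=f'(H)\chi(k^{-1}\log H)$. Then $f_k\to f$ uniformly, and

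$$Hf_k''=Hf''\,\chi(k^{-1}\log H)+k^{-1}f'\,\chi'(k^{-1}\log H)\longrightarrow Hf''\quad\text{uniformly}.$$

Thus, for any solution of the martingale problem, $U(t,\lambda)=\mathbb Ee^{-\lambda H(t)}$ satisfies $\partial_tU=-\lambda^2\partial_\lambda U$. It follows that

$$U(t,\lambda)=U\Big(0,\frac\lambda{1+\lambda t}\Big).$$

The one-time laws are determined for every initial law, which gives uniqueness [EK86, Theorem 4.4.2]. So $e^{-X^d}$ converges to Feller's diffusion started at one.

It remains to return to $\alpha$. At visited states in $G$, Proposition 5.1(a) gives

$$\alpha(x(0))/\alpha(x)=\exp\{-(1+o(1))X(x)+o(1)\}.$$

A visited state outside $G$ is reached by an irregular jump. By Lemma 5.3, with probability tending to one no such state is slow, so the ratio there is at most $1/d$, while $e^{-X}=0$. Since $\sup_{t\le T}e^{-X^d(t)}$ is tight, the ratio and $e^{-X^d}$ differ by $o_{\mathbb P}(1)$ uniformly on $[0,T]$. This proves part (2). ∎

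**5.6. Autocorrelation times: proof of Corollary 4.6.** Since $\pi$ has full support, $\varphi$ has positive variance under $\pi$.

Let $\gamma=1/4$ and $\Delta=h\bar\alpha$. Write $c_k$ and $c(t)$ for the autocorrelations of $\varphi$ along the chain and along $z$. By reversibility, $c(t)\ge0$. For $u>0$,

$$2\sum_{k\ge0}e^{-u\Delta k}c_k=\int\frac{2\,\nu_\varphi(d\lambda)}{1-e^{-u\Delta}\lambda}\le\tau^{(\varphi)}+3.$$

Theorem 4.4(2) and dominated convergence give

$$\liminf\Delta\,\tau^{(\varphi)}\ge2\int_0^\infty e^{-ut}\,\mathbb E\,c(\rho(N)t)\,dt.$$

As $u\downarrow0$, the right-hand side increases to $\mathbb E[1/\rho(N)]\,\tau_\infty^{(\varphi)}=e^{b^2}\tau_\infty^{(\varphi)}$, and $b^2=\ell^4/8$.

Let $\gamma<1/4$ and $\bar\varphi=\varphi-\pi^d[\varphi]$. Detailed balance gives $\pi^d[f\,(I-P)f]\le2\pi^d[\alpha f^2]$ for every $f\in L^2(\pi^d)$. By the Cauchy–Schwarz inequality in the spectral representation,

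$$\pi^d[\bar\varphi f]^2\le\pi^d[\bar\varphi^2]\,\big(\tau^{(\varphi)}+1\big)\,\pi^d[\alpha f^2].$$

Taking $f=\mathbf 1_G\bar\varphi/\alpha$ yields the holding time bound

$$\tau^{(\varphi)}+1\gtrsim\pi^d[\mathbf 1_G\,\bar\varphi^2/\alpha];$$

see [DL18] for the role of such quantities in general. For small fixed $u>0$ and large $d$, we have $\bar\varphi^2\ge(|\varphi-\pi[\varphi]|-u)_+^2$, and the latter function has positive mean under $\pi$. Lemma 5.2 therefore gives

$$\tau^{(\varphi)}\ge a^{-1}e^{(1-o(1))\beta^2/2}.$$

Under the proposal, $\mathbb E\|y-x\|\ge\mathbb E|y_1-x_1|\gtrsim\sqrt h$. By Proposition 5.1(b), the same lower bound holds under $J_x$ for $x\in G$. Applying Lemma 5.2 again,

$$\mathrm{ESJD}\gtrsim h\,\pi^d[\mathbf 1_G\alpha]\ge h\,a\,e^{(1-o(1))\beta^2/2}.$$

Multiply the last two bounds, and use $\log(1/h)=o(\beta^2)$ and $\beta^2=dh^4/8$. ∎
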